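\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Mbar}{\overline{\mathcal{M}}_N}
\newcommand{\Mhat}{\widehat{\overline{\mathcal{M}}}_N}

\title{\LARGE \bf Convergence of Switched Autoregressive Identification from Noisy Data: \\ A Telescoping Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the theorem of Hojjatinia, Lagoa and Dabbene on switched autoregressive systems observed in noise. The theorem says that the error of a bias-corrected Veronese moment matrix tends to zero almost surely. We telescope the square of the accumulated error and thereby bound the errors at all sample sizes by a single series with finite mean. No law of large numbers, maximal inequality, subsequence or splitting of the data is used, and a rate of convergence comes with the bound. A separate argument, with cubes in place of squares, halves the number of finite moments required of the noise.
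\end{abstract}

\section{Introduction}

Switched linear models describe processes that alternate among a few regimes. Fitting them to data is difficult because the regime behind each sample is usually hidden; see the tutorial \cite{paoletti}. Mixed-integer programming \cite{roll}, sparse optimization \cite{bako} and moment relaxations \cite{ozay} all address this difficulty, at a cost that becomes prohibitive for very long records.

The algebraic approach of \cite{vidal,ma} eliminates the hidden regime by multiplying the equations of the subsystems. Hojjatinia, Lagoa and Dabbene \cite{hld} adapted it to long records with measurement noise. They replace each monomial in the true output by an unbiased estimate and average the resulting matrices. Their main result, \cite[Theorem~1]{hld}, is that this average differs from its noiseless counterpart by a matrix that tends to zero almost surely. The theorem is restated in \cite{hld2} and applied to Markov jump systems in \cite{hl}. The same kind of bias correction is known in curve fitting as adjusted least squares \cite{usevich}.

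The proof sketched in \cite{hld} splits time into residue classes, on each of which the summands are independent. It then applies Kolmogorov's strong law to each class and recombines the classes. The work is done by that law, whose usual proof needs a maximal inequality, a convergence theorem for random series and Kronecker's lemma.

Several more elementary routes are available. Rajchman's method \cite[Theorem~5.1.2]{chung} applies the Chebyshev inequality and the Borel--Cantelli lemma along the perfect squares, and then estimates the gaps between them. The arguments of \cite{del,etemadi,lyons} use other subsequences. Walk \cite{walk} uses a Tauberian theorem, and Abdesselam \cite{abd} decomposes the sums into dyadic blocks. The short proofs in \cite{curien,diskin} treat independent, identically distributed terms. They do not apply directly here, since the summands overlap and their laws vary with the signal.

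In this paper, we start from the same variance estimate as the second-moment methods, and replace everything after it by the inequality
\[
S_N^2\le 2\sum_{k=1}^N |S_kD_k|,\qquad S_k=D_1+\dots+D_k .
\]
After division by $N^{7/4}$, the right-hand side is dominated by a series that does not depend on $N$ and has finite mean. That completes the proof. The inequality is a discrete form of the familiar device of bounding $f^2$ by integrating $2|ff'|$, used for instance by Gallagher \cite{gallagher}. We do not know of an earlier proof arranged in this way, though so elementary a step may well be folklore. The estimator and the convergence statement belong to \cite{hld}, and strong laws for sums of this type are classical. Our contribution is the shorter argument.

\subsection{Paper Organization}

Section~\ref{stat} fixes the model, and Section~\ref{review} recalls the noiseless method. Section~\ref{noisy} constructs the estimator and states the theorem, whose complete proof is Appendix~\ref{appA}. Section~\ref{heavy} and Appendix~\ref{appB} weaken the moment condition; they are not needed for the main proof. Section~\ref{conclusion} concludes.

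\subsection{Notation}

We write $E[\cdot]$ for expectation, $m_d$ for the $d$-th moment of the noise, and $\mathbf 1\{\cdot\}$ for an indicator. The Veronese map $\nu_n(r)$ lists the monomials of degree $n$ in the entries of $r$. Degree means total degree, and the zero polynomial has degree $-\infty$.

\section{Problem Statement}\label{stat}

\subsection{System Model}

A switched autoregressive (SAR) system with $n$ modes, observed in noise, is given by
\begin{equation}\label{model}
x_k=\sum_{j=1}^{n_a}a_{j\sigma(k)}\,x_{k-j}+\sum_{j=1}^{n_c}c_{j\sigma(k)}\,u_{k-j},
\qquad y_k=x_k+\eta_k .
\end{equation}
The input $u_k$ and the measurement $y_k$ are known. The output $x_k$ and the mode $\sigma(k)\in\{1,\dots,n\}$ are not. The integers $n,n_a,n_c$ may be upper bounds for the true values. The true and measured regressors are
\[
r_k=[x_k,\dots,x_{k-n_a},u_{k-1},\dots,u_{k-n_c}]^T
\quad\text{and}\quad r_k+e_k,
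\]
where $e_k=[\eta_k,\dots,\eta_{k-n_a},0,\dots,0]^T$.

\begin{assumption}\label{ass}
The signals and the noise satisfy the following conditions.
\begin{itemize}
\item[(a)] The sequences $x_k$ and $u_k$ are deterministic and bounded.
\item[(b)] The variables $\eta_k$ are independent and identically distributed.
\item[(c)] The moment $m_{4n}$ is finite.
\end{itemize}
\end{assumption}

Conditions (a) and (b) are those of \cite{hld}. Condition (c) is implicit there, since the proof uses the variance of a polynomial of degree $2n$ in $y_k$, and it is explicit in \cite[Assumption~1.d]{hld2}. We do not require the noise to be symmetric, to be centered, or to have a density.

\subsection{Problem Definition}

As in \cite[Theorem~1]{hld}, the moments of the noise are taken as known.

\begin{problem}
For each monomial $p$ of degree $2n$, estimate $\frac1N\sum_{k=1}^Np(r_k)$ from the measured regressors, with an error that tends to zero almost surely.
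\end{problem}

\section{The Noiseless Case in Brief}\label{review}

We recall from \cite{vidal,hld} why these averages matter. Let
\[
b_i=[-1,a_{1i},\dots,a_{n_ai},c_{1i},\dots,c_{n_ci}]^T,
\]
and define the vector $c_n$ by the polynomial identity $\prod_{i=1}^n b_i^Tr=c_n^T\nu_n(r)$. At $r=r_k$, the factor with $i=\sigma(k)$ vanishes. Hence $c_n$ lies in the null space of
\[
\Mbar=\frac1N\sum_{k=1}^N M_k,\qquad M_k=\nu_n(r_k)\,\nu_n(r_k)^T .
\]
When this null space is a line, it determines $c_n$, and the $b_i$ are recovered by factoring. The entries of $\Mbar$ are the averages in Problem~1.

\section{Convergence in the Presence of Noise}\label{noisy}

\subsection{On the Unbiased Estimate of $M_k$}

Let $\mathcal P$ be the space of real polynomials of degree at most $2n$ on $\mathbb R^{n_a+n_c+1}$.

\begin{lemma}\label{unb}
Let the noise satisfy Assumption~\ref{ass}(b), with $m_{2n}$ finite. For each $p\in\mathcal P$ there is exactly one $q\in\mathcal P$ such that $E[q(r+e_k)]=p(r)$ for all $r$ and $k$.
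\end{lemma}

\noindent\textbf{Proof:} All $e_k$ have the same law. Consider the linear map $T:\mathcal P\to\mathcal P$ given by $(Tq)(r)=E[q(r+e_1)]$. If $q\ne0$, then $Tq-q$ has lower degree than $q$, so $Tq\neq0$. Thus $T$ is injective, and hence bijective. \hfill$\square$

\medskip
Applying $T^{-1}$ to each entry of $\nu_n(r)\nu_n(r)^T$ gives a matrix polynomial $Q$. Set
\begin{equation}\label{est}
\widehat M_k=Q(r_k+e_k),\qquad\text{so that}\qquad E[\widehat M_k]=M_k .
\end{equation}
By uniqueness, $\widehat M_k$ is the matrix denoted $M[mon_n(y_k,\dots,y_{k-n_a})]$ in \cite{hld}, where it is computed by a recursion on the powers of $x_k$. (Despite the subscript, monomials up to degree $2n$ occur in it; see \cite[Figure~1]{hld}.)

\subsection{An Example}

Let $n=2$, $n_a=n_c=1$, and let the noise be symmetric. On powers of the first coordinate, $T$ acts by $x^2\mapsto x^2+m_2$ and $x^4\mapsto x^4+6m_2x^2+m_4$. The entries $x_k^4$ and $x_k^2x_{k-1}u_{k-1}$ of $M_k$ are therefore estimated by
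\[
y_k^4-6m_2(y_k^2-m_2)-m_4
\qquad\text{and}\qquad
(y_k^2-m_2)\,y_{k-1}u_{k-1}.
\]

\subsection{The Convergence Theorem}

The algorithm of \cite{hld} estimates $c_n$ by a singular vector for the least singular value of
\[
\Mhat=\frac1N\sum_{k=1}^N\widehat M_k .
\]
The next statement is \cite[Theorem~1]{hld}, with a rate added.

\begin{thm}\label{main}
Under Assumption~\ref{ass}, as $N\to\infty$,
\[
\Mhat-\Mbar\to0\quad\text{a.s.}
\]
More precisely, the difference is almost surely $O(N^{-1/8})$.
\end{thm}

\noindent\textbf{Proof:} See Appendix~\ref{appA}.

\medskip
The exponent $1/8$ is chosen for convenience. Replacing $7/4$ in the proof by a number close to $3/2$ gives any exponent below $1/4$. The longer argument of \cite{abd} gives any exponent below $1/2$.

\section{Noise with Fewer Moments}\label{heavy}

The estimate of $x_k^{2n}$ contains $m_{2n}$, so $\widehat M_k$ is defined only when this moment is finite. No further moment is needed for convergence, although the variances used in \cite{hld} may then be infinite.

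\begin{thm}\label{min}
Under Assumption~\ref{ass}(a) and (b), if $m_{2n}$ is finite, then $\Mhat-\Mbar\to0$ a.s.
\end{thm}

\noindent\textbf{Proof:} See Appendix~\ref{appB}.

\medskip
The proof begins with the classical truncation of the $k$-th term at level $k$, as in \cite{etemadi}. It then telescopes $|S_k|^3$ instead of $S_k^2$, and again invokes no law of large numbers.

\section{Conclusion and Future Work}\label{conclusion}

We have derived the convergence theorem of \cite{hld} from a variance bound and one telescoping sum, and extended it to every noise law for which the estimator is defined. As in \cite[Theorem~1]{hld}, the conclusion concerns the moment matrix. Passing to its singular vector also calls for an excitation condition that keeps the second smallest eigenvalue of $\Mbar$ away from zero. Since the proof of Theorem~\ref{main} uses independence only to bound $E[S_k^2]$, a natural next step is to apply it to the models with process noise studied in \cite{hld2}.

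\appendix

\section{Proof of Theorem~\ref{main}}\label{appA}

Fix one of the finitely many matrix positions. Let $D_k$ be that entry of $\widehat M_k-M_k$, and let $S_k=D_1+\dots+D_k$, with $S_0=0$. By \eqref{est} and Assumption~\ref{ass}(a), $D_k$ has mean zero and is a polynomial of degree at most $2n$ in $\eta_k,\dots,\eta_{k-n_a}$, with coefficients bounded uniformly in $k$. Since $m_{4n}$ is finite, $E[D_k^2]\le C$ for a constant $C$. Thus $E[D_kD_l]$ is at most $C$, and by independence it is zero when $|k-l|>n_a$. Hence
\begin{equation}\label{var}
E[S_k^2]\le(2n_a+1)\,Ck .
\end{equation}
Summing $S_k^2-S_{k-1}^2=2S_kD_k-D_k^2\le2|S_kD_k|$ over $k\le N$ gives, for every $N$,
\[
\frac{S_N^2}{N^{7/4}}\le W,\qquad\text{where}\quad W=2\sum_{k=1}^\infty\frac{|S_kD_k|}{k^{7/4}} .
\]
By the Cauchy--Schwarz inequality and \eqref{var},
\[
E[W]\le2C\sqrt{2n_a+1}\,\sum_{k=1}^\infty k^{-5/4}<\infty .
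\]
So $W$ is almost surely finite, and $|S_N|/N\le\sqrt W\,N^{-1/8}\to0$. \hfill$\square$

\section{Proof of Theorem~\ref{min}}\label{appB}

Let $H_k$ be a fixed entry of $\widehat M_k$. It is a polynomial of degree at most $2n$ in $\eta_k,\dots,\eta_{k-n_a}$ with uniformly bounded coefficients. So, for some constant $K>0$,
\[
|H_k|\le Y_k,\qquad Y_k=K\big(1+\eta_k^{2n}+\dots+\eta_{k-n_a}^{2n}\big).
\]
Each $Y_k$ has the law of $Y=Y_1$, and $\mu=E[Y]$ is finite. In this appendix, put
\[
G_k=H_k\mathbf 1\{Y_k\le k\},\qquad D_k=G_k-E[G_k],\qquad S_k=D_1+\dots+D_k .
\]
The expected number of $k$ with $Y_k>k$ is at most $\mu$, so almost surely $G_k=H_k$ for all large $k$. Also $|E[H_k]-E[G_k]|\le E[Y\mathbf 1\{Y>k\}]\to0$. Hence $H_k-E[H_k]-D_k\to0$ a.s., and by \eqref{est} it suffices to show that $S_N/N\to0$ a.s.

Let $v_k=E[Y^2\mathbf 1\{Y\le k\}]$, which is nondecreasing in $k$. Then
\[
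|D_k|\le2k,\qquad E|D_k|\le2\mu,\qquad E[D_k^2]\le v_k,\qquad \sum_{k=1}^\infty\frac{v_k}{k^2}\le2\mu,
\]
where the last bound follows from $\sum_{k\ge y}k^{-2}\le2/y$ for $y>0$. As in \eqref{var}, a sum of $j$ distinct terms among $D_1,\dots,D_k$ has second moment at most $(2n_a+1)jv_k$.

Write $S_k=A_k+B_k$, where $A_k$ collects the terms with index less than $k-n_a$. Then $A_k$ is independent of $D_k$, and $B_k$ has at most $n_a+1$ terms. Therefore
\begin{align*}
E\big[S_k^2|D_k|\big]&\le2E[A_k^2]\,E|D_k|+4k\,E[B_k^2]\\
&\le4(2n_a+1)(\mu+n_a+1)\,kv_k .
\end{align*}
It follows that the nonnegative variables $t_k=k^{-3}S_k^2|D_k|$ satisfy $E[\sum_kt_k]<\infty$, so $\sum_kt_k<\infty$ a.s.

By convexity of $s\mapsto|s|^3$, we have $|S_k|^3-|S_{k-1}|^3\le3S_k^2|D_k|=3k^3t_k$. Summing over $k\le N$ gives, for every $J\le N$,
\[
\Big|\frac{S_N}{N}\Big|^3\le3\sum_{k=1}^N\Big(\frac kN\Big)^3t_k
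\le3\Big(\frac JN\Big)^3\sum_{k\le J}t_k+3\sum_{k>J}t_k .
\]
Letting $N\to\infty$ and then $J\to\infty$ shows that $S_N/N\to0$ a.s. \hfill$\square$

\end{document}
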